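# THE PRICE OF SEVERAL THRESHOLDS FOR BAD PULLS IN THE FELDMAN BANDIT PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the $m$-armed Bernoulli bandit in which one arm wins with probability $\alpha$ and the rest with probability $\beta$, where $\alpha\ne\beta$ lie in $(0,1)$ and every arm has positive initial probability of being the $\alpha$ arm. Nouiehed and Ross noted that the myopic policy, which minimizes the expected number of pulls of bad arms, does not minimize that number stochastically. We determine, up to constants, how close any policy can come. Given a set $J$ of thresholds, we seek one policy whose probability of more than $j$ bad pulls is within a common factor of the minimum for every $j\in J$. With infinitely many games, the best factor is of exact order $L^{m-1}$, where $L$ is the largest number of elements of $J$ between two consecutive squares. Thus all the squares can be served within a constant factor, whereas the thresholds $1,\ldots,k$ cost a factor of order $k^{(m-1)/2}$. The same holds with $n$ games for thresholds below $bn/m$, where $b$ is the number of bad arms.

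*Keywords:* Multi-armed bandit; stochastic order; inferior sampling; lower bound

*2020 Mathematics Subject Classification:* Primary 62L05; Secondary 60G40, 60F10

## 1. Introduction

Suppose that a player has $m\ge2$ arms and pulls one of them in each of $n$ games, where $n=\infty$ is allowed. One arm wins with probability $\alpha$ and each of the others with probability $\beta$, the values $\alpha\neq\beta$ in $(0,1)$ being known. Arm $i$ is the $\alpha$ arm with initial probability $p_i>0$. Put $u=\max(\alpha,\beta)$ and $v=\min(\alpha,\beta)$, and say that an arm is good or bad according as its win probability is $u$ or $v$. The number of bad arms is $b=m-1$ if $\alpha>\beta$, and $b=1$ if $\alpha<\beta$. Let $B_n$ be the number of games in which a bad arm is pulled.

Feldman [6], for two arms, and Rodman [10], in general, showed that $\mathbb E[B_n]$ is minimized by the myopic policy $\pi$, which always pulls an arm most likely to be good. Nouiehed and Ross [9] conjectured that $\pi$ stochastically maximizes the number of wins, and Chen, Lin and Zhang [2] proved this for two arms. In their final remarks, Nouiehed and Ross observed that the analogous strengthening fails for the quantity that Feldman and Rodman actually optimized. With two arms and two games, trying each arm once guarantees a good pull, whereas $\pi$ gives no such guarantee.

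That example leaves open whether some policy is nearly stochastically optimal for $B_n$. It also concerns a degenerate threshold, since pulling the arms in rotation always ensures that $B_n\le b\lceil n/m\rceil$. We consider the integer thresholds $1\le j<bn/m$. For such a $j$, and for a nonempty set $J$ of them, let
$$q_{j,n}=\inf_\sigma \mathbb P_\sigma(B_n>j),\qquad \Gamma_n(J)=\inf_\sigma\,\sup_{j\in J}\frac{\mathbb P_\sigma(B_n>j)}{q_{j,n}},$$
where $\sigma$ ranges over all policies, randomized or not. A stochastically optimal policy would give $\Gamma_n(J)=1$ for every $J$. We prove that
$$c\,L(J)^{m-1}\le \Gamma_n(J)\le C\,L(J)^{m-1},\qquad\text{where } L(J)=\sup_{r=1,2,\ldots}\big|J\cap[r^2,(r+1)^2)\big|. \tag{1.1}$$
Here and below, $c$ and $C$ are positive constants that depend only on $m,\alpha,\beta,p_1,\ldots,p_m$ and may change from line to line.

Section 2 contains a change of measure and a random walk estimate. In Section 3 we prove a lower bound valid for all policies, and in Section 4 we construct a policy that matches it and deduce (1.1). In Section 5 we show that, when $n=\infty$, the policy $\pi$ loses an exponential factor. Related work is discussed in Section 6.

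## 2. Giving all arms the same win probability

Let $s=1-b/m$, and define
$$z=u^sv^{1-s}+(1-u)^s(1-v)^{1-s},\qquad h=\frac{u^sv^{1-s}}{z},\qquad \rho=z^{m/b}.$$
Then $v<h<u$ and $0<\rho<1$. Give a win the *score* $(m/b)\log(h/u)$ and a loss the score $(m/b)\log((1-h)/(1-u))$. Let $d$ be the loss score minus the win score. The two scores have opposite signs, so each is at most $d$ in absolute value.

We imagine that each arm has an infinite sequence of outcomes, revealed one at a time as the arm is pulled. Let $S_l(a)$ be the total score of the first $a$ outcomes of arm $l$. Let $\mathbb Q$ be the law under which all outcomes are independent with win probability $h$. Under $\mathbb Q$, the $S_l$ are independent random walks with mean step
$$\mu=\frac mb\Big(h\log\frac hu+(1-h)\log\frac{1-h}{1-u}\Big)>0.$$
Throughout Sections 2–4, $\mathbb E$ denotes expectation under $\mathbb Q$.

Let $X(t)=(X_1(t),\ldots,X_m(t))$ count the pulls of each arm in the first $t$ games. For $x\in\mathbb R^m$, put
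$$F_i(x)=\sum_{l\ne i}x_l,\quad \varepsilon=1\quad\text{if }\alpha>\beta;\qquad\qquad F_i(x)=x_i,\quad\varepsilon=-1\quad\text{if }\alpha<\beta.$$
Thus $F_i(X(t))$ is the number of bad pulls so far if arm $i$ is the $\alpha$ arm. The linear map $x\mapsto(F_1(x),\ldots,F_m(x))$ is invertible, and
$$\sum_iF_i(x)=b\sum_l x_l,\qquad F_i(x)-F_l(x)=\varepsilon(x_l-x_i). \tag{2.1}$$

Let $\tau_{i,j}$ be the time $t$ at which $F_i(X(t))=j$ and $F_i(X(t+1))=j+1$, with $\tau_{i,j}=\infty$ if there is no such time. For a vector $x$ of nonnegative integers, let
$$U_i(x)=\frac{\varepsilon}{m}\sum_l\big(S_l(x_l)-S_i(x_i)\big).$$
Set $V_{i,j}=\exp U_i(X(\tau_{i,j}))$ if $\tau_{i,j}<n$, and $V_{i,j}=0$ otherwise.

**Lemma 2.1.** *For every policy,*
$$\mathbb P(B_n>j)=\rho^j\sum_ip_i\,\mathbb E[V_{i,j}].$$

*Proof.* Relative to win probability $h$, an outcome with score $D$ has likelihood ratio $e^{-(1-s)D}$ on a good arm and $\rho e^{sD}$ on a bad arm. Hence, if arm $i$ is the $\alpha$ arm, the likelihood ratio of the first $t$ games relative to $\mathbb Q$ is
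$$\rho^{F_i(X(t))}\exp U_i(X(t)).$$
In this case $B_n>j$ if and only if $\tau_{i,j}<n$. The event $\{\tau_{i,j}=t\}$ is determined by the first $t$ games and the policy's randomization. Summing over $t<n$ and over $i$ gives the result. □

Let $\eta=\mu/(4m)$ and $\theta=\eta/d^2$. We measure the irregularity of the walk $S_l$ around step $a$ by
$$R_l(a)=\sup_{a'\ge0}\Big\{\big|S_l(a')-S_l(a)-\mu(a'-a)\big|-\eta|a'-a|\Big\}\ \ge 0. \tag{2.2}$$

**Lemma 2.2.** *For every integer $a\ge0$ and every real $y$,*
$$\mathbb E\big[e^{\theta R_l(a)};\ y\le S_l(a)<y+d\big]\le\frac{C}{\sqrt{a+1}}\exp\Big(-\frac{\theta|y-\mu a|}{\sqrt{a+1}}\Big).$$

*Proof.* Write $\tilde S(a)=S_l(a)-\mu a$ and $A=\{y\le S_l(a)<y+d\}$. Let $\lambda=\pm\theta/\sqrt{a+1}$ have the sign of $y-\mu a$. On $A$ we have $\lambda\tilde S(a)\ge\theta|y-\mu a|/\sqrt{a+1}-\theta d$. It therefore suffices to show that
$$\mathbb E\big[e^{\theta R_l(a)+\lambda\tilde S(a)};A\big]\le \frac{C}{\sqrt{a+1}}.$$
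Bounding the supremum by a sum gives
$$e^{\theta R_l(a)+\lambda\tilde S(a)}\le\sum_{a'\ge0}\sum_\pm e^{-\theta\eta|a'-a|}\,Y_{a',\pm},\qquad Y_{a',\pm}=e^{\pm\theta(\tilde S(a')-\tilde S(a))+\lambda\tilde S(a)}.$$

Fix $Y=Y_{a',\pm}$. Its logarithm is a linear combination of independent centred scores. The $|a'-a|$ scores between steps $a$ and $a'$ have coefficients at most $2\theta$ in absolute value, and the squares of the remaining coefficients sum to at most $\theta^2$. Hoeffding's bound $\mathbb E[e^{t(D-\mu)}]\le e^{t^2d^2/8}$ for a single score $D$ (see [8]) yields
$$\mathbb E[Y]\le Ce^{\theta\eta|a'-a|/2}.$$

Under the law with density $Y/\mathbb E[Y]$, the outcomes are still independent, with win probabilities bounded away from $0$ and $1$. At least half of the first $a$ outcomes have the same win probability. The event $A$ fixes the number of wins among the first $a$ outcomes. Conditioning on the other outcomes and using the bound on the largest binomial probability, we see that $A$ has probability at most $C/\sqrt{a+1}$ under this law. Hence
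$$\mathbb E[Y;A]\le \frac{Ce^{\theta\eta|a'-a|/2}}{\sqrt{a+1}},$$
and summing over $a'$ and the sign completes the proof. □

## 3. A lower bound for all policies

The idea is to assign one threshold to each of the $m$ possible positions of the $\alpha$ arm. These thresholds determine a vector of pull counts. If the $m$ walks nearly agree at those counts, then every policy incurs a cost when it first crosses one of the assigned thresholds. A set of $L$ thresholds admits $L^m$ assignments, and their costs must be shared among only $L$ thresholds.

**Proposition 3.1.** *Let $r\ge1$ be an integer, and let $J$ consist of $L\geq 1$ integers in $[r^2,(r+1)^2)$, all less than $bn/m$. Then, for every policy,*
$$\sum_{j\in J}\rho^{-j}\,\mathbb P(B_n>j)\ge c\,\frac{L^m}{r^{m-1}}.$$

*Proof.* First let $j\in J$ and $t=\lfloor mj/b\rfloor+1\le n$. Condition on the policy's randomization, and consider the history in which the first $t$ games are lost. By (2.1), some $i$ has $F_i(X(t))>j$ on this history. Thus $\mathbb P(B_n>j)\ge(1-u)^t\min_ip_i$. Since $L\le2r+1$, this proves the result for $r$ below any fixed constant. We may therefore suppose that $r$ is large.

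For $\mathbf j=(j_1,\ldots,j_m)\in J^m$, let $\xi\in\mathbb R^m$ solve $F_l(\xi)=j_l$ for all $l$. Explicitly, $\xi_l=j_l$ if $\alpha<\beta$, and $\xi_l=(j_1+\cdots+j_m)/(m-1)-j_l$ if $\alpha>\beta$. In either case $|\xi_l-r^2/b|\le4r$. Put $x_l=\lfloor\xi_l\rfloor$. With $K$ a constant chosen below, call $\mathbf j$ *critical* if there is a $y\in d\mathbb Z$ such that
$$y\le S_l(x_l)<y+d\quad\text{and}\quad R_l(x_l)\le K\qquad\text{for all }l. \tag{3.1}$$
Let $N$ be the number of critical vectors. We bound $\mathbb E[N]$ from below and $N$ from above.

There are at least $r$ values $y\in d\mathbb Z$ with $|y-\mu r^2/b|\le dr$. For each of them, the event $\{y\le S_l(x_l)<y+d\}$ prescribes one value of a binomial $(x_l,h)$ variable, within $C\sqrt{x_l}$ of its mean. By the de Moivre–Laplace local limit theorem [7, Chapter VII], its probability is at least $c/r$. By Lemma 2.2, the part of this event on which $R_l(x_l)>K$ has probability at most $Ce^{-\theta K}/r$. Fix $K$ so that this is at most half of the preceding lower bound. The walks are independent, and the events (3.1) are disjoint for different $y$. Each $\mathbf j$ is therefore critical with probability at least $cr^{1-m}$, and
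$$\mathbb E[N]\ge cL^mr^{1-m}. \tag{3.2}$$

Now let $\mathbf j$ be critical. Let $\tau=\min_l\tau_{l,j_l}$, and let $i$ be the least index attaining the minimum. As long as $F_l(X(t))\le j_l$ for all $l$, (2.1) gives $bt\le\sum_lj_l<bn$. Hence $\tau<n$. The integers
$$g_l=j_l-F_l(X(\tau))$$
are nonnegative, and $g_i=0$. Put $G=\sum_lg_l$ and $e_l=X_l(\tau)-\xi_l$. By (2.1),
$$\varepsilon(e_l-e_i)=g_l.$$
Moreover, $e_l=-g_l$ if $\alpha<\beta$, and $e_l=g_l-G/(m-1)$ if $\alpha>\beta$. In both cases $|e_l|\le G$. It follows from (2.2) and (3.1) that
$$\big|S_l(X_l(\tau))-y-\mu e_l\big|\le C+\eta G\qquad\text{for all } l.$$
Consequently, for a constant $C_0$,
$$U_i(X(\tau))\ge\frac{\mu G}{m}-2\eta G-C_0=\frac{\mu G}{2m}-C_0. \tag{3.3}$$

Charge $\mathbf j$ to the pair $(i,j_i)$. Consider a pair $(i,j)$ that receives a charge, and write $U=U_i(X(\tau_{i,j}))$. All vectors charged to this pair have the same $\tau=\tau_{i,j}$, so each is determined by its integers $g_1,\ldots,g_m$. By (3.3), $U\ge-C_0$, and the number of such vectors is at most
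$$\Big(1+\frac{2m}{\mu}(U+C_0)\Big)^m\le Ce^U=CV_{i,j}.$$
Therefore $N\le C\sum_i\sum_{j\in J}V_{i,j}$. Taking expectations, and using (3.2) and Lemma 2.1, proves the result. □

## 4. Attaining the lower bound

Let $J$ be any nonempty set of positive integers, and let $\delta(f)$ be the distance from the integer $f$ to $J$. Put $\kappa=\mu\min(1,\theta)/(8m)$, and give arm $l$ the index
$$I_l(t)=S_l(X_l(t))+\varepsilon\kappa\,\delta\big(F_l(X(t))\big).$$
Let $\sigma_J$ be the policy that, at time $t$, chooses an arm of smallest index for game $t+1$. It does not depend on $n$, and we regard it as running forever. The second term of each index changes by at most $\kappa$ per game.

For a count vector $x$, write
$$R(x)=\sum_lR_l(x_l),\qquad W(x)=\max_lS_l(x_l)-\min_lS_l(x_l).$$

**Lemma 4.1.** *Under $\sigma_J$, if $j\in J$, $\tau_{i,j}<\infty$ and $x=X(\tau_{i,j})$, then*
$$U_i(x)\le 3d+\theta R(x)-\frac{W(x)}{2m}-\frac{\kappa}{2m}\sum_l\delta(F_l(x)).$$

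*Proof.* Write $\tau=\tau_{i,j}$. We first show that, for every $l$,
$$\varepsilon\big(I_l(\tau)-I_i(\tau)\big)\le3d+\theta R(x). \tag{4.1}$$
There are two cases.

*Case 1: $\alpha<\beta$.* Arm $i$ is chosen at time $\tau$, so the left side of (4.1) is at most $0$.

*Case 2: $\alpha>\beta$.* Let $t\le\tau$ be the last time at which arm $l$ has a smallest index. Such a time exists because all indices are equal at time $0$. Put $T=\tau-t$. Arm $l$ is pulled at most once in games $t+1,\ldots,\tau$, so
$$I_l(t')\le I_l(t)+d+\kappa T,\qquad t\le t'\le\tau. \tag{4.2}$$
In any game, the $m-1$ arms that are not pulled lose at most $\kappa$ from their indices. Hence the second smallest index, counted with multiplicity, falls by at most $\kappa$ per game. The arm chosen at time $\tau$ is not $i$, so $I_i(\tau)$ is at least the second smallest index at that time. Thus $I_i(\tau)\ge I_l(t)-\kappa T$, and
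$$I_l(\tau)-I_i(\tau)\le d+2\kappa T. \tag{4.3}$$

If $T>0$, some arm $k$ is pulled $a\ge T/m$ times in games $t+1,\ldots,\tau$. Let $t'<\tau$ be the last time at which it is chosen. By (4.2),
$$I_k(t')\le I_l(t')\le I_k(t)+d+\kappa T.$$
Allowing for the last pull and for the change in the second term of the index, we obtain
$$S_k(x_k)-S_k(x_k-a)\le2d+2\kappa T.$$
By (2.2), the left side is at least $(\mu-\eta)a-R(x)\ge\mu T/(2m)-R(x)$. Since $2\kappa\le\mu/(4m)$, it follows that $T\le(4m/\mu)(2d+R(x))$. Hence $2\kappa T\le2d+\theta R(x)$, which also holds if $T=0$. With (4.3), this proves (4.1).

Now put $g_l=3d+\theta R(x)-\varepsilon(S_l(x_l)-S_i(x_i))$, so that
$$U_i(x)=3d+\theta R(x)-\frac1m\sum_lg_l.$$
Since $\delta(F_i(x))=\delta(j)=0$, (4.1) gives $g_l\ge\kappa\delta(F_l(x))\ge0$. Thus $\sum_lg_l$ is at least $\kappa\sum_l\delta(F_l(x))$. It is also at least $\max_lg_l-\min_lg_l=W(x)$. Averaging these two bounds completes the proof. □

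**Lemma 4.2.** *If $x$ is a fixed count vector with $F_i(x)=j\ge1$, then*
$$\mathbb E\big[e^{\theta R(x)-W(x)/(2m)}\big]\le\frac{C}{j^{(m-1)/2}}\prod_{l\ne i}\Big(1+\frac{|F_l(x)-j|}{\sqrt j}\Big)^{-3}.$$

*Proof.* Let $a=1+\max_lx_l$ and $\Delta=\max_lx_l-\min_lx_l$. For $y\in(d\mathbb Z)^m$, put
$$A(y)=\frac{\theta}{\sqrt a}\sum_l|y_l-\mu x_l|+\frac{\max_ly_l-\min_ly_l}{2m}.$$
Splitting according to the intervals $[y_l,y_l+d)$ that contain the $S_l(x_l)$, and using independence and Lemma 2.2, we bound the expectation by
$$C(a-\Delta)^{-m/2}\sum_ye^{-A(y)}.$$
The triangle inequality gives $A(y)\ge c\Delta/\sqrt a$. Summing first over $y_2,\ldots,y_m$ and then over $y_1$ gives $\sum_ye^{-A(y)/2}\le C\sqrt a$. Also, since $a-\Delta\ge1$, considering $\Delta\le a/2$ and $\Delta>a/2$ separately shows that $a/(a-\Delta)\le2+4\Delta^2/a$. Absorbing this polynomial factor into the exponential, we find that the expectation is at most
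$$Ca^{-(m-1)/2}e^{-c\Delta/\sqrt a}.$$

Since $j/b$ is an average of coordinates of $x$, we have $j/m\le a\le2j+\Delta$. With $\omega=\Delta/\sqrt j$, it follows that $\Delta/\sqrt a\ge\omega/\sqrt{2+\omega}$, and hence
$$e^{-c\Delta/\sqrt a}\le C(1+\omega)^{-3(m-1)}.$$
Finally, (2.1) gives $|F_l(x)-j|\le\Delta$ for every $l$. □

**Proposition 4.1.** *For every $j\in J$ and every $n\le\infty$,*
$$\mathbb P_{\sigma_J}(B_n>j)\le C\rho^j\Big(\frac{w_j}{\sqrt j}\Big)^{m-1},\qquad\text{where } w_j=\sum_{k\in J}\big(1+|\sqrt k-\sqrt j|\big)^{-3}.$$

*Proof.* We bound $V_{i,j}$ by exponentiating the right side of the inequality in Lemma 4.1 and summing over all count vectors $x$ with $F_i(x)=j$. Each such $x$ is determined by the integers $F_l(x)$, $l\ne i$. Lemma 4.2 therefore gives
$$\mathbb E[V_{i,j}]\le\frac{C}{j^{(m-1)/2}}\bigg(\sum_{f\in\mathbb Z}e^{-\kappa\delta(f)/(2m)}\Big(1+\frac{|f-j|}{\sqrt j}\Big)^{-3}\bigg)^{m-1}.$$
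Now $e^{-\kappa\delta(f)/(2m)}\le\sum_{k\in J}e^{-\kappa|f-k|/(2m)}$, and
$$1+|\sqrt k-\sqrt j|\le1+\frac{|k-j|}{\sqrt j}\le(1+|f-k|)\Big(1+\frac{|f-j|}{\sqrt j}\Big).$$
Hence the sum over $f$ is at most $Cw_j$, and the result follows from Lemma 2.1. □

### 4.1. The price of a set of thresholds

**Theorem 4.1.** *Let $\alpha\ne\beta$ lie in $(0,1)$, let all $p_i$ be positive, and let $n\le\infty$. For every integer $1\le j<bn/m$,*
$$c\,\rho^jj^{-(m-1)/2}\le q_{j,n}\le C\,\rho^jj^{-(m-1)/2}. \tag{4.4}$$
*For every nonempty set $J$ of such integers,*
$$c\,L(J)^{m-1}\le\Gamma_n(J)\le C\,L(J)^{m-1},$$
*and the policy $\sigma_J$ achieves the upper bound. The constants do not depend on $j$, $J$ or $n$. In particular, $\Gamma_\infty(J)$ is finite if and only if $L(J)$ is finite.*

*Proof.* Propositions 3.1 and 4.1, applied to the set $\{j\}$, give (4.4).

For a general $J$, let $L_r$ be the size of $J\cap[r^2,(r+1)^2)$. If $L_r\ge1$, Proposition 3.1 shows that for every policy some $j$ in this set satisfies
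$$\mathbb P(B_n>j)\ge c\rho^j(L_r/r)^{m-1}\ge cL_r^{m-1}q_{j,n}.$$
Taking the supremum over $r$ proves the lower bound. For the upper bound, grouping the terms of $w_j$ according to $\lfloor\sqrt k\rfloor$ gives $w_j\le CL(J)$. Now apply Proposition 4.1 and (4.4). □

Thus any two of these thresholds can be served within a constant factor, however they are placed. With $n=\infty$, the thresholds $\lfloor r^a\rfloor$, $r=1,2,\ldots$, where $a\geq1$, can be served within a constant factor if and only if $a\ge2$. At the other extreme, the thresholds $1,\ldots,k$ cost a factor of order $k^{(m-1)/2}$. For finite $n>m$, serving all thresholds below $bn/m$ therefore costs a factor of order $n^{(m-1)/2}$, even when $n$ is known.

**Corollary 4.1.** *For every policy and every integer $r\geq 1$, some $j\in[r^2,(r+1)^2)$ satisfies*
$$\mathbb P(B_\infty>j)\ge c\,j^{(m-1)/2}q_{j,\infty}.$$
*There is a single policy for which $\mathbb P(B_\infty>j)\le C\,j^{(m-1)/2}q_{j,\infty}$ for all $j\ge1$.*

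*Proof.* For the first statement, take $L=2r+1$ in Proposition 3.1. For the second, take $J=\{1,2,\ldots\}$ in Proposition 4.1, and note that then
$$w_j\le C\sum_{r\ge1}r\big(1+|r-\sqrt j|\big)^{-3}\le C\sqrt j.$$
Both statements now follow from (4.4). □

## 5. The case of the myopic policy

**Proposition 5.1.** *However ties are broken, $\mathbb P_\pi(B_\infty>j)\ge e^{cj}q_{j,\infty}$ for all sufficiently large $j$.*

*Proof.* The function
$$\psi(\lambda)=-\log\big(u^\lambda v^{1-\lambda}+(1-u)^\lambda(1-v)^{1-\lambda}\big)$$
is strictly concave and vanishes at $0$ and $1$, and $-\log\rho=\psi(s)/(1-s)$. Let $\lambda$ maximize $\psi$ on $[0,s/(1-s)]$, and put $\nu=\psi'(\lambda)$. Then $0<\lambda<1$ and $\nu\ge0$. Since $s/(1-s)=(m-b)/b$, we also have
$$\nu\,\big(b\lambda-(m-b)\big)=0. \tag{5.1}$$
If $\lambda\le s$, concavity gives $\psi(\lambda)\le(1-\lambda)\psi(s)/(1-s)$. If $\lambda>s$, strict concavity gives $\psi(\lambda)<\lambda\psi(s)/s\le\psi(s)/(1-s)$. In either case,
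$$\psi(\lambda)<-\log\rho. \tag{5.2}$$

Let $\Lambda_l(a)$ be the log-likelihood ratio of $u$ against $v$ for the first $a$ outcomes of arm $l$. The policy $\pi$ pulls an arm with the largest current value of $H_l(a)=\varepsilon\log p_l+\Lambda_l(a)$. Condition on the identity of the $\alpha$ arm, fix $\zeta>0$, and put $k=\lceil j/b\rceil$ and $y=(\nu+2\zeta)k$. Consider the event that

- each good arm has $H_l(a)<-y$ for some $a$, and
- each bad arm has $H_l(a)\ge-y$ for all $a\le k$.

On this event $B_\infty>j$. Indeed, this is clear if every bad arm is pulled more than $k$ times. Otherwise some bad arm keeps a value of at least $-y$ forever, so each good arm is pulled only finitely often, and $B_\infty=\infty$.

Under win probability $v$, the sequence $H_l$ almost surely falls below $-y$, and the likelihood ratio $e^{\Lambda_l}$ at the first such step is at least $ce^{-y}$. A good arm therefore meets its condition with probability at least $ce^{-y}$.

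Under win probability $u^\lambda v^{1-\lambda}e^{\psi(\lambda)}$, the steps of $\Lambda_l$ have mean $-\nu$. Hence, with probability tending to $1$ as $k\to\infty$, we have $|\Lambda_l(a)+\nu a|\le\zeta k$ for all $a\le k$. For large $k$ this implies the condition on a bad arm. The likelihood ratio of win probability $v$ relative to this law is $e^{-\lambda\Lambda_l(k)-k\psi(\lambda)}$. A bad arm therefore meets its condition with probability at least $\frac12e^{k(\lambda\nu-\zeta-\psi(\lambda))}$ for large $k$.

Multiplying over the arms and using (5.1), we obtain
$$\mathbb P_\pi(B_\infty>j)\ge c\,e^{-k(b\psi(\lambda)+2m\zeta)}$$
for large $j$. For small enough $\zeta$, the result follows from (5.2) and (4.4). □

## 6. Final remarks

For two arms and $n>2j$, the single-threshold problem is a testing problem: one pulls each arm $j$ times and then commits to one of them. In that case (4.4) is the classical estimate of a Bayes error, with the exponential rate of Chernoff [3] and the square root factor of Bahadur and Ranga Rao [1]. The law $\mathbb Q$ is Chernoff's tilting at the exponent $s$. The score is a log-likelihood ratio plus a fixed charge per pull, which is the adjustment suggested by an exponential utility. Index rules for such utilities, with independent arms, were studied by Denardo, Park and Rothblum [4]. Exponential rates alone cannot detect the conflict between thresholds, since by Corollary 4.1 one policy has the best rate for all of them.

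Tails of the number of bad pulls have also been studied when the win probabilities are unknown. Salomon and Audibert [11] showed that knowing the horizon can substantially improve these tails, and gave horizon-free tail bounds when the best mean is known. Fan and Glynn [5], and Simchi-Levi, Zheng and Zhu [12], proved trade-offs between expected regret and its tail. The obstruction in Theorem 4.1 is of a different kind. It is present when the two win probabilities and the horizon are all known, and no condition is placed on expected regret.

Our results concern bad pulls, and say nothing for or against the conjecture of [9] about wins. We have not determined the best constants in (1.1), nor the power of $L(J)$ when there are at least two good arms and at least two bad arms.

## References

[1] Bahadur, R. R. and Ranga Rao, R. (1960). On deviations of the sample mean. *Ann. Math. Statist.* **31,** 1015–1027.

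[2] Chen, Z., Lin, Y. and Zhang, J. (2022). A confirmation of a conjecture on the Feldman's two-armed bandit problem. arXiv:2206.00821.

[3] Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* **23,** 493–507.

[4] Denardo, E. V., Park, H. and Rothblum, U. G. (2007). Risk-sensitive and risk-neutral multiarmed bandits. *Math. Operat. Res.* **32,** 374–394.

[5] Fan, L. and Glynn, P. W. (2021). The fragility of optimized bandit algorithms. arXiv:2109.13595.

[6] Feldman, D. (1962). Contributions to the "two-armed bandit" problem. *Ann. Math. Statist.* **33,** 847–856.

[7] Feller, W. (1968). *An Introduction to Probability Theory and Its Applications*, Vol. I, 3rd edn. John Wiley, New York.

[8] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58,** 13–30.

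[9] Nouiehed, M. and Ross, S. M. (2018). A conjecture on the Feldman bandit problem. *J. Appl. Prob.* **55,** 318–324.

[10] Rodman, L. (1978). On the many-armed bandit problem. *Ann. Prob.* **6,** 491–498.

[11] Salomon, A. and Audibert, J.-Y. (2011). Robustness of anytime bandit policies. arXiv:1107.4506.

[12] Simchi-Levi, D., Zheng, Z. and Zhu, F. (2023). Regret distribution in stochastic bandits: optimal trade-off between expectation and tail risk. arXiv:2304.04341.
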